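# Trajectory-oracle recovery without an energy functional: length-independent checkpoint archives and their necessary size for nonsymmetric and monotone variational problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For a symmetric coercive problem, the most accurate iterate of a training run can be recovered while storing one checkpoint, because the Ritz functional orders the errors. We determine how many checkpoints must be stored when no such functional exists. The problems considered are strongly monotone and Lipschitz, with ratio $\kappa$ between the two constants, and may be nonsymmetric and nonlinear. A logging rule may test residuals on a fixed auxiliary space and on differences of the checkpoints it currently holds.

We construct a rule that holds at most $e^{O(\kappa)}$ checkpoints, whatever the length $T$ of the run. It returns an error $O(\kappa^2r)$ whenever some iterate has error at most a prescribed tolerance $r$. It requires no reference solution, saturation assumption or auxiliary refinement. Both orders are optimal, even for randomized rules and linear problems. With fewer than $e^{c\kappa}$ checkpoints, the loss grows like a power of $T$. Improving on the order $\kappa^2$ requires a fixed fraction of the entire run, and the complete run gives exactly $\kappa+\sqrt{\kappa^2-1}$. If the best error is known only up to a factor $\Delta$, the necessary and sufficient archive size has order $\log\Delta$ for every fixed $\kappa>1$.

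**Keywords:** Checkpoint retention; Neural PDE solvers; Nonsymmetric variational problems; Strongly monotone operators; Riesz monitors; Hilbert's inequality.

## 1. Introduction

Training a neural PDE solver generates admissible approximations $u_1,\dots,u_T$ of an unknown solution $u^\ast$. The last of them need not be the best. The natural target is the trajectory-oracle level

$$
E_\ast:=\min_{1\le t\le T}E_t,\qquad E_t:=\|u_t-u^\ast\|.
$$

These errors cannot be evaluated, and usually only a small part of the run is stored. One must therefore decide which iterates to keep before seeing the rest of the run.

Bounja, Laayouni, Achchab and Sakat [1] treat checkpoint selection for symmetric coercive problems as a question of order preservation. They show that a conforming Riesz monitor identifies the best member of a fixed archive once the auxiliary space is fine enough. Under saturation, they also bound the loss caused by sparse logging in terms of a coverage radius. They point out that general variational problems add a second source of ordering distortion, and leave their treatment open.

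In the symmetric case, the logging question has an exact answer in principle. The Ritz functional satisfies

$$
J(u_t)-J(u^\ast)=\tfrac12E_t^2,
$$

so it suffices to keep the iterate with the smallest exact Ritz value so far. Without symmetry, two checkpoints can still be compared by testing their residuals on their difference. This comparison is correct only up to a factor, and the factors can accumulate. A run may pass close to $u^\ast$ and then move far away, while each new iterate appears to improve on all the stored ones.

We determine how large an archive must be to prevent this. Let $\kappa$ be the ratio of the Lipschitz constant to the monotonicity constant. Let $\Gamma(\kappa,M,T)$ be the best factor such that a rule holding $M$ checkpoints can return an error at most $\Gamma r$, given a tolerance $r\ge E_\ast$. Section 2 gives the precise definition. We prove

$$
\begin{aligned}
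\Gamma(\kappa,M,T)&\le 51\kappa^2 &&\text{if } M\ge e^{55\kappa},\\
\Gamma(\kappa,M,T)&\ge \tfrac12\,T^{1/(2\lceil\log_2(16M)\rceil)} &&\text{if } M\le 2^{\kappa/9-5},\\
\Gamma(\kappa,M,T)&\ge \tfrac12(\kappa^2-1) &&\text{if } M<(T-1)/3,\\
\Gamma(\kappa,M,T)&=\kappa+\sqrt{\kappa^2-1} &&\text{if } M\ge T\ge2.
\end{aligned}
\tag{1}
$$

Thus a bounded archive controls a run of any length, and the size at which this becomes possible is $e^{\Theta(\kappa)}$. Beyond that size, more storage does not improve the order of the factor until a fixed fraction of the run is kept.

We also determine the cost of not knowing the tolerance. If $E_\ast$ is known only to lie in $[r_0,\Delta r_0]$, then $e^{O(\kappa)}(1+\log\Delta)$ checkpoints give an error $O(\kappa^2E_\ast)$. The factor $\log\Delta$ is necessary however weak the nonsymmetry is.

Earlier work falls into two groups. The first concerns the assessment of available approximations. Residual losses and estimators for neural solvers are developed in [2, 3], and for monotone nonlinearities in [4]. Inverted residual rankings are documented in [5]. Liang and Liu [6] rank a fixed library of neural operators without reference solutions, using the fact that pairwise preferences depend only on the span of candidate differences. Tests built from pairs of candidates go back to Yatracos [7] in density estimation. Quasi-optimality constants for Galerkin projections are classical [8], and Mou, Pananjady and Wainwright [9] prove their statistical optimality for projected fixed-point equations. The last line of (1) is a short consequence of this Galerkin geometry and serves as a benchmark for the other three.

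The second group concerns limited comparisons and storage. The accumulation of errors under imprecise comparisons is studied in [10]. Agarwal and Sharathkumar [11] maintain small subsets of high-dimensional point streams for extent problems, where the objective can be evaluated directly. The Faber–Manteuffel theorem [12] links symmetry to storage for Krylov methods, but concerns exact orthogonality of iterates generated by the method itself.

Two classical ideas enter our proofs. The upper bound uses Hilbert's inequality to detect a triangular pattern, as in the analysis of triangular truncation [13]. The lower bounds use curves whose chord lengths are translation invariant, the screw lines of [14]. We know of no earlier length-independent retention guarantee, or storage lower bound, for variational problems without an energy.

Section 2 fixes the setting, and Section 3 treats a prescribed archive. Section 4 constructs the bounded archive. Section 5 proves the matching obstructions, and Section 6 treats an unknown error level. Section 7 discusses the scope of the results.

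## 2. Problem setting

### 2.1. Strongly monotone setting

Let $V_0$ be a real, separable, infinite-dimensional Hilbert space with inner product $(\cdot,\cdot)$, and let $\mathcal A=u_b+V_0$ be the admissible class. Given a residual map $R:\mathcal A\to V_0'$, define $F:\mathcal A\to V_0$ by

$$
(F(u),v)=-\langle R(u),v\rangle,\qquad v\in V_0.
$$

After normalizing the monotonicity constant, we assume

$$
(F(u)-F(v),u-v)\ge\|u-v\|^2,\qquad \|F(u)-F(v)\|\le\kappa\|u-v\|.
\tag{2}
$$

By Zarantonello's theorem [15], a map satisfying (2) has exactly one zero, denoted by $u^\ast$. The same theorem gives a unique Galerkin solution in every closed affine subspace. We write

$$
\beta:=\sqrt{\kappa^2-1}.
$$

By the *linear case* we mean $\langle R(u),v\rangle=\ell(v)-a(u,v)$, with $a$ continuous and coercive and $\|v\|^2=a(v,v)$. Then

$$
F(u)=(I+K)(u-u^\ast),\qquad K^\ast=-K,
$$

and (2) holds exactly when $\|K\|\le\beta$. The setting of [1] is $K=0$.

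### 2.2. Archive-enriched monitors and logging rules

Fix a finite-dimensional auxiliary space $V_m\subset V_0$, possibly $\{0\}$, with orthogonal projection $P_m$. For a nonempty set $S$ of checkpoint indices, put

$$
W(S):=V_m+\operatorname{span}\{u_s-u_t:s,t\in S\},\qquad
\mathcal A(S):=u_s+W(S)\quad(s\in S).
$$

Let $P_S$ be the orthogonal projection onto $W(S)$. The conforming Riesz monitor on this space is

$$
\eta_S(u):=\|P_SF(u)\|.
$$

It is computed from one Gram system, is nondecreasing in $S$, and satisfies

$$
\eta_S(u_t)\le\kappa E_t.
\tag{3}
$$

A *logging rule of capacity $M$* starts with $\mathcal K_0=\emptyset$. At step $t$, it has access to the variational problem restricted to $S=\mathcal K_{t-1}\cup\{t\}$. That is, it may evaluate

$$
(v,w)\quad\text{and}\quad\langle R(u),v\rangle,\qquad u\in\mathcal A(S),\quad v,w\in W(S),
$$

where the arguments are specified as combinations of these checkpoints and a fixed basis of $V_m$. It then chooses

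$$
\mathcal K_t\subseteq\mathcal K_{t-1}\cup\{t\},\qquad|\mathcal K_t|\le M.
$$

Its final output is a member of $\mathcal K_T$. The rule may randomize, make unlimited evaluations, and remember every number it has computed. It cannot evaluate a discarded checkpoint again.

We define $\Gamma(\kappa,M,T)$ as the infimum of all $\Gamma$ for which some rule, given $\kappa$, $T$ and $r>0$, has the following property. For every problem satisfying (2) and every trajectory of length $T$ with $E_\ast\le r$, its output has error at most $\Gamma r$ with probability at least $2/3$.

The bounds (1) hold for every choice of $V_m$. All our upper bounds are attained by deterministic rules.

## 3. Reference-free selection within a prescribed archive

We first record Galerkin quasi-optimality as a bound on an angle. Set

$$
\beta_m:=\begin{cases}\|K(I-P_m)\|&\text{in the linear case},\\ \beta&\text{otherwise},\end{cases}
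\qquad
\sigma:=\frac{\beta_m}{\sqrt{1+\beta_m^2}}.
$$

In both cases $\beta_m\le\beta$.

**Lemma 1 (Direction of the Galerkin error).** *Let $g\in\mathcal A(S)$ satisfy $P_SF(g)=0$, and put $e=g-u^\ast$. Then*

$$
\|P_Se\|\le\beta_m\operatorname{dist}(u^\ast,\mathcal A(S)),\qquad \|P_Se\|\le\sigma\|e\|.
$$

*Proof.* Put $w=P_Se$ and $z=e-w$, so that $\|z\|=\operatorname{dist}(u^\ast,\mathcal A(S))$. By (2),

$$
\|e\|^2\le(F(g),e)=(F(g),z)\le\kappa\|e\|\|z\|.
$$

Hence $\|w\|\le\beta\|z\|$. In the linear case, testing with $w$ gives $\|w\|^2=-(Kz,w)$. Since $z\perp V_m$, this yields $\|w\|\le\beta_m\|z\|$. The second inequality follows from $\|e\|^2=\|w\|^2+\|z\|^2$. ∎

**Proposition 1 (Selection by distance to the Galerkin solution).** *Let $g$ be as in Lemma 1, and let $s\in S$ minimize $\|u_s-g\|$. Then*

$$
E_s\le\Big(\beta_m+\sqrt{1+\beta_m^2}\Big)\min_{t\in S}E_t\le(\kappa+\beta)\min_{t\in S}E_t.
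$$

*Proof.* Fix $t\in S$, and put $x=\|g-u^\ast\|$ and $d=\|u_t-g\|$. Both $u_s-g$ and $u_t-g$ belong to $W(S)$, and $\|u_s-g\|\le d$. Lemma 1 gives

$$
\begin{aligned}
E_s^2&\le x^2+d^2+2\sigma xd\le(1+\sigma)(x^2+d^2),\\
E_t^2&\ge x^2+d^2-2\sigma xd\ge(1-\sigma)(x^2+d^2).
\end{aligned}
$$

Finally, $\sqrt{(1+\sigma)/(1-\sigma)}=\beta_m+\sqrt{1+\beta_m^2}$. ∎

**Remark 1 (Repeated selection).** One can apply Proposition 1 to blocks of $b$ iterates, then to blocks of $b$ winners, and so on. The resulting bound is $(\kappa+\beta)^{\lceil\log_bT\rceil}$. Keeping it bounded requires $b$ to be a power of $T$. A length-independent archive needs a different mechanism.

## 4. Trajectory-wide recovery with an archive of bounded size

The rule below discards a retained checkpoint only when its monitor proves that it is inaccurate. Losses then cannot accumulate. The difficulty is to show that the archive nevertheless stays bounded, since a ball in $V_0$ contains infinitely many well-separated points.

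### 4.1. Admission and eviction

Given $r>0$, set

$$
\tau:=\kappa r,\qquad\rho:=24\tau,\qquad Y:=\kappa(\rho+r).
$$

**Algorithm 1 (Admission–eviction logging).** At step $t$, put $S=\mathcal K_{t-1}\cup\{t\}$.

1. Admit $u_t$ if $\eta_S(u_t)\le\tau$ and $\|u_t-u_s\|>\rho$ for every $s\in\mathcal K_{t-1}$.
2. If $u_t$ is admitted, set $\mathcal K_t=\{s\in S:\eta_S(u_s)\le Y\}$.
3. Otherwise, set $\mathcal K_t=\mathcal K_{t-1}$.

Every archive $\mathcal K$ produced by this algorithm has three properties:

- **(A1)** $\|u_s-u_t\|>\rho$ for distinct $s,t\in\mathcal K$.
- **(A2)** $|(F(u_t),u_s-u_{s'})|\le\tau\|u_s-u_{s'}\|$ for $s,s',t\in\mathcal K$ with $s,s'\le t$.
- **(A3)** $\eta_{\mathcal K}(u_t)\le Y$ for $t\in\mathcal K$.

Properties (A1) and (A2) hold because all earlier members of $\mathcal K$ were present when $u_t$ was admitted. Property (A3) holds because eviction can only decrease the monitors.

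### 4.2. A packing estimate

By (A2), each residual is small on differences of earlier checkpoints. Monotonicity then forces it to be large in the direction of every later checkpoint. This triangular pattern limits the archive size.

We use Hilbert's inequality [16]: the matrix with entries $1/(j-i)$ for $i\ne j$, and zero diagonal, has norm at most $\pi$ on $\ell^2$. Applying it to each coordinate in an orthonormal basis gives

$$
\Big|\sum_{i\ne j}\frac{(y_i,x_j)}{j-i}\Big|
\le\pi\Big(\sum_i\|y_i\|^2\Big)^{1/2}\Big(\sum_j\|x_j\|^2\Big)^{1/2}.
\tag{4}
$$

**Lemma 2 (Size of an admissible archive).** *If $\mathcal K$ satisfies (A1)–(A3), then its checkpoints have diameter at most $Y+\tau$, and $|\mathcal K|\le e^{55\kappa}$.*

*Proof.* For $s<t$ in $\mathcal K$, monotonicity, (A2) and (A3) give

$$
\|u_s-u_t\|^2\le(F(u_s)-F(u_t),u_s-u_t)\le(Y+\tau)\|u_s-u_t\|.
$$

This proves the diameter bound.

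Now let $d\ge\rho$. Take indices $s_1<\dots<s_n$ in $\mathcal K$ whose checkpoints have pairwise distances in $(d,4d]$. Define

$$
x_j=u_{s_j}-u_{s_1},\qquad y_i=-P_{\mathcal K}F(u_{s_i}),\qquad b_{ij}=(y_i,x_j).
$$

For $i<j$,

$$
b_{ij}-b_{ji}=(y_i-y_j,x_j-x_i)+(y_i,x_i)+(y_j,x_j-x_i)-(y_j,x_i).
$$

The first term is at least $d^2$ by (2). Each of the other three has modulus at most $4\tau d$ by (A2). Since $d\ge24\tau$,

$$
b_{ij}-b_{ji}\ge d^2-12\tau d\ge d^2/2.
$$

Moreover,

$$
\sum_{i<j}\frac1{j-i}=n\Big(\sum_{k=1}^n\frac1k-1\Big)\ge n(\ln n-1).
$$

As $\|x_j\|\le4d$ and $\|y_i\|\le Y$, inequality (4) gives $\frac12d^2n(\ln n-1)\le4\pi nYd$. Therefore

$$
\ln n\le1+8\pi Y/d.
\tag{5}
$$

Consider the checkpoints of $\mathcal K$ in a closed ball of radius $2d$, and choose a maximal subset with pairwise distances greater than $d$. By (5), they are covered by at most $\exp(1+8\pi Y/d)$ closed balls of radius $d$ centered at checkpoints of $\mathcal K$.

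Let $L$ be the least integer with $2^L\rho\ge Y+\tau$. Apply this covering successively with $d=2^{L-1}\rho,\dots,2\rho,\rho$. By (A1), each final ball contains only one checkpoint. Hence

$$
\ln|\mathcal K|\le L+16\pi Y/\rho.
$$

Here $Y/\rho=\kappa+1/24$ and $L\le1+\log_2(\kappa+1/12)\le2\kappa$. The right-hand side is at most $55\kappa$. ∎

### 4.3. Length-independent recovery

**Theorem 1 (Trajectory-wide recovery with a bounded archive).** *Assume (2). For every trajectory, finite or infinite, Algorithm 1 satisfies $|\mathcal K_t|\le e^{55\kappa}$ at every step. If $E_{t_0}\le r$, then for all $t\ge t_0$ the archive is nonempty, and*

$$
\min_{s\in\mathcal K_t}E_s\le25\kappa r,\qquad
\max_{s\in\mathcal K_t}E_s\le51\kappa^2r.
$$

*Proof.* The size bound is Lemma 2. By (3), $u_{t_0}$ passes the monitor test in Step 1. It is therefore either admitted or within distance $\rho$ of a retained checkpoint. In both cases, $\mathcal K_{t_0}$ contains an index $s$ with

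$$
E_s\le\rho+r\le25\kappa r.
$$

By (3), every later monitor of $u_s$ is at most $\kappa(\rho+r)=Y$. Thus $u_s$ is never evicted. By the diameter bound, every checkpoint retained together with it has error at most

$$
\rho+r+Y+\tau=(24\kappa^2+26\kappa+1)r\le51\kappa^2r.
$$

∎

This proves the first line of (1). The constants do not depend on the spatial dimension, the network, the optimizer or the auxiliary space. An empty archive certifies that no iterate has yet met the tolerance.

### 4.4. Effect of auxiliary refinement

When the unresolved nonsymmetry is small, one checkpoint is enough.

**Proposition 2 (Single-checkpoint logging).** *Suppose $\beta_m<1/\sqrt3$, so that $\sigma<1/2$, and put $\rho_1=9r/(1-2\sigma)$. Retain $u_1$ initially. At step $t$, let $u_s$ be the retained checkpoint and $g$ the Galerkin solution in $\mathcal A(\{s,t\})$. Replace $u_s$ by $u_t$ exactly when*

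$$
\|u_t-g\|\le2r\quad\text{and}\quad\|u_t-u_s\|>\rho_1.
$$

*If $E_\ast\le r$, the final error is at most $\rho_1+r$.*

*Proof.* If $E_t\le r$, Lemma 1 gives $\|u_t-g\|\le r+\beta_mr\le2r$. After this step, the retained checkpoint has error at most $\rho_1+r$. It remains to show that replacements preserve this bound.

At a replacement, put $x=E_t$ and $d=\|u_t-u_s\|>\rho_1$. By Lemma 1,

$$
\|P_{\{s,t\}}(u_t-u^\ast)\|\le\sigma(x+2r)+2r\le\sigma x+3r.
$$

If $x>\rho_1$, then

$$
E_s^2\ge x^2+d^2-2d(\sigma x+3r)\ge2xd\Big(1-\sigma-\frac{3r}{\rho_1}\Big)>\rho_1^2+3r\rho_1\ge(\rho_1+r)^2.
$$

Thus $E_s\le\rho_1+r$ implies $E_t\le\rho_1$. ∎

If $K$ is compact, as for a bounded convection field on a bounded domain, then $\beta_m\to0$ along any dense nested hierarchy. Proposition 2 then applies from an auxiliary level that does not depend on the trajectory. The next section shows what happens when the nonsymmetry cannot be resolved.

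## 5. Obstructions to sparse logging

### 5.1. Model instances and their realization

A *model instance* consists of a separable real Hilbert space $\mathcal H$, a skew-adjoint operator $K$ with $\|K\|\le\beta$, and error vectors $e_1,\dots,e_T\in\mathcal H$. Its *pair data* are

$$
c_{st}:=((I+K)e_s,e_s-e_t).
$$

Since $c_{st}+c_{ts}=\|e_s-e_t\|^2$, these numbers determine the Gram matrix of the differences. Since the residual is affine, they also determine all residual tests formed from the checkpoints concerned.

Every model instance occurs for one fixed elliptic operator. Let $\Omega$ be a bounded domain, and regard $V_0=H_0^1(\Omega;\mathbb C)$ as a real Hilbert space. Consider the complex conductivity form

$$
a(u,v)=\operatorname{Re}\int_\Omega(1+i\omega(x))\nabla u\cdot\nabla\bar v\,dx,
\tag{6}
$$

where $\omega$ is real, $|\omega|\le\beta$, and $\omega=\beta$ on some open ball. This form satisfies (2).

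**Lemma 3 (Realization).** *Let $\kappa>1$ and let $V_m$ be any finite-dimensional auxiliary space. For every model instance, there are a load and a trajectory for (6) with $E_t=\|e_t\|$. The information available on a set $S$ is a fixed function of $(c_{st})_{s,t\in S}$.*

*Proof.* Let $Z$ consist of the $H_0^1$ functions $z$ on the ball, extended by zero, such that $\int\nabla z\cdot\nabla\bar v=0$ for all $v\in V_m$. This is an infinite-dimensional complex Hilbert space. We have $a(z,v)=a(v,z)=0$ for $z\in Z$ and $v\in V_m$.

On the complexification of $\mathcal H$, the operator $I-iK/\beta$ is self-adjoint and nonnegative. Let $\Phi$ be its square root, followed by a complex-linear isometry into $Z$. For $x,y\in\mathcal H$,

$$
\int_\Omega\nabla\Phi x\cdot\overline{\nabla\Phi y}=(x,y)-\frac i\beta(Kx,y).
$$

Consequently $\Phi$ is a real isometry on $\mathcal H$, and $a(\Phi x,\Phi y)=((I+K)x,y)$.

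Take $u^\ast=-\Phi e_1$, $\ell=a(u^\ast,\cdot)$ and $u_t=u^\ast+\Phi e_t$. All terms coupling $V_m$ to the errors vanish, and the restriction of $a$ to $V_m$ does not depend on the instance. ∎

To compare instances, fix the random seed of a rule and run it on a *reference instance*. Define the lifetime of checkpoint $s$ in that run by

$$
\lambda_s:=\#\{t\le T:s\in\mathcal K_t\}.
$$

Then

$$
\sum_{s=1}^T\lambda_s\le MT.
\tag{7}
$$

**Lemma 4 (Indistinguishable runs).** *Suppose another instance has the same $c_{st}$ and $c_{ts}$ as the reference instance whenever $s<t\le t_1$ and $t-s\le\lambda_s$. With the same seed and inputs, the two runs coincide through step $t_1$.*

*Proof.* In the reference run, indices $s<t$ can be available together only if $s\in\mathcal K_{t-1}$. This means $t-s\le\lambda_s$. By induction on the step, the rule receives the same information and makes the same decisions in both runs. ∎

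### 5.2. An exponential archive is necessary

We construct a curve of errors that passes through zero. For most pairs of times, the later point is exactly the Galerkin solution on the line through the two points. This remains true after the curve has passed the solution.

**Lemma 5 (A curve that appears to keep improving).** *Let $h\ge4$ be an integer and $q=(1+1/h)^{1/2}$. There are a curve $x:\mathbb R\to\mathcal H$ with $x(0)=0$, a skew-adjoint operator $K$, and an even function $D$, increasing on $[0,\infty)$, such that*

$$
\|x(s)-x(t)\|^2=D(t-s),\qquad D(2t)=q^2D(t),\qquad 1+\|K\|^2\le81h^2.
$$

*Moreover, with $D_+(t):=D(t)\mathbf 1_{t>0}$,*

$$
((I+K)x(s),x(s)-x(t))=D_+(t-s)
\tag{8}
$$

*whenever $t\le2^h|s|$ and $s\le2^h|t|$.*

*Proof.* **The curve.** Let $\mathcal H=\bigoplus_{j\in\mathbb Z}L^2(\mathbb R)$. Let $p_j(t)$ be the function $2^{-j/2}\mathbf 1_{[t,t+2^j]}$ in the $j$th summand. With $\Lambda(y)=\max\{1-|y|,0\}$,

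$$
(p_j(s),p_j(t))=\Lambda(2^{-j}(t-s)).
$$

Define

$$
x(t)=\sum_jq^j\big(p_j(t)-p_j(0)\big),\qquad
D(t)=2\sum_jq^{2j}\min\{1,2^{-j}|t|\}.
$$

Both series converge because $1<q^2<2$. The chord and scaling identities follow directly. The function $D$ is affine on each interval $[2^j,2^{j+1}]$.

For $y\ge0$, we have $2\min\{1,y\}-2\min\{1,y/2\}=\Lambda(y-1)$. Telescoping, and using $\sum_{i\le j}q^{2i}=(h+1)q^{2j}$, gives

$$
D_+(t)=(h+1)\sum_jq^{2j}\Lambda(2^{-j}t-1),\qquad t\in\mathbb R.
\tag{9}
$$

In particular, $D(2)=2(h+1)^2/(h-1)$.

**A translation-invariant skew part.** Let $U$ be the unitary operator that translates the $j$th summand by $2^j$, so that $Up_j(t)=p_j(t+2^j)$. By (9),

$$
(h+1)(Ux(s),x(t))=D_+(t-s)-D_+(t)-D_+(-s).
$$

Put $K_0=\frac{h+1}2(U^\ast-U)$. Since $(x(s),x(t))=\frac12[D(s)+D(t)-D(t-s)]$, we obtain

$$
((I+K_0)x(s),x(t))=D_+(-s)+D_+(t)-D_+(t-s).
\tag{10}
$$

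The term $D_+(t)$ would reveal the position of the solution. We cancel it by coupling scales that are $h$ levels apart.

**The coupling between scales.** Define

$$
w_j=p_j(2\cdot2^j)+\tfrac12p_j(3\cdot2^j),\qquad
Bv=D(2)q^h\sum_j(v,p_{j-h}(0))\,w_j.
$$

We have $(w_j,x(t))=q^j\phi(2^{-j}t)$, where $\phi(y)=\Lambda(y-2)+\frac12\Lambda(y-3)$. This is the hat function supported on $[1,4]$ with peak $\phi(2)=1$. Since $D$ is affine between consecutive powers of two,

$$
D_+(t)=D(2)\sum_jq^{2j}\phi(2^{-j}t).
$$

Suppose $t\le2^h|s|$. If $\phi(2^{-j}t)\ne0$, then $t>2^j$, and hence $|s|>2^{j-h}$. For these $j$, we have $(x(s),p_{j-h}(0))=-q^{j-h}$. Therefore

$$
(Bx(s),x(t))=-D_+(t).
\tag{11}
$$

Set $K=K_0+B-B^\ast$. Under the two conditions of the lemma, (11) applies in both orders. Together with (10), it gives

$$
((I+K)x(s),x(t))=D(s)-D_+(t-s).
$$

As $((I+K)x(s),x(s))=D(s)$, identity (8) follows.

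**The norm.** The vectors $p_j(0)$ and $2w_j/\sqrt5$, for $j\in\mathbb Z$, form an orthonormal family. For $h\ge4$, we have $D(2)\le\frac{10}3(h+1)$ and $q^h\le\sqrt e$. Thus

$$
\|B-B^\ast\|=\tfrac{\sqrt5}2D(2)q^h\le6.15(h+1).
$$

Since $\|K_0\|\le h+1$, we get $\|K\|\le7.15(h+1)\le8.94h$, and so $1+\|K\|^2\le81h^2$. ∎

**Theorem 2 (Exponential storage obstruction).** *Let $h=\lceil\log_2(16M)\rceil$ and suppose $\kappa\ge9h$. This holds, in particular, if $M\le2^{\kappa/9-5}$. Then, for every $T$,*

$$
\Gamma(\kappa,M,T)\ge\tfrac12T^{1/(2h)}.
$$

*The bound holds for the fixed operator (6), even if the rule is told the exact value of $E_\ast$.*

*Proof.* Use the curve and operator of Lemma 5. For $\theta\in\{\frac12,\frac32,\dots,T+\frac12\}$, consider the model instance

$$
e_t=x(t-\theta),\qquad1\le t\le T.
$$

Each has $E_\ast=D(1/2)^{1/2}$. After rescaling, we may take this value to be $r$.

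Use $\theta=T+\frac12$ as the reference instance. All its shifted times are negative, so (8) gives $c_{st}=D_+(t-s)$ for every pair.

Fix a seed, and let $\theta$ be one of the other $T$ positions. By (8), a pair $s<t$ has the reference data unless $t-\theta>2^h|s-\theta|$. That inequality implies $t-s>(2^h-1)|s-\theta|$. By Lemma 4, the whole run agrees with the reference run unless

$$
|s-\theta|<\frac{\lambda_s}{2^h-1}\quad\text{for some }s.
\tag{12}
$$

For any $y\ge0$, at most $4y$ half-integers lie at distance less than $y$ from a given integer. By (7), condition (12) therefore holds for at most $4MT/(2^h-1)$ positions. Similarly, at most $4MT/2^h$ positions lie at distance less than $2^{-h}T$ from the final reference archive.

These two sets contain at most a fraction $\frac4{15}+\frac14<\frac23$ of the positions. Averaging over the seed gives a fixed $\theta$ that avoids both with probability greater than $1/3$.

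On this event, every $s\in\mathcal K_T$ satisfies $|s-\theta|\ge2^{-h}T$. Put $k=\lfloor\log_2T\rfloor+1-h$. Then

$$
E_s^2\ge D(2^{k-1})=q^{2k}r^2.
$$

Finally, $\log_2q\ge1/(2h)$ and $q^h\le\sqrt e$, so $q^k\ge e^{-1/2}T^{1/(2h)}>\frac12T^{1/(2h)}$. ∎

**Corollary 1 (Critical archive size).** *Let $M_c(\kappa)$ be the least $M$ for which $\sup_T\Gamma(\kappa,M,T)<\infty$. Then*

$$
2^{\kappa/9-5}<M_c(\kappa)\le e^{55\kappa}.
$$

*Proof.* Combine Theorems 1 and 2. ∎

**Remark 2 (Combining the retained checkpoints).** The obstruction persists if the output may be any element of $\mathcal A(\mathcal K_T)$. On the event above, every affine combination $v$ of the retained errors satisfies $(v,p_j(0))=-q^j$ for all $j<k$. Hence

$$
\|v\|^2\ge(h+1)q^{2k-2}=\frac{h-1}{2h}\,q^{2k}r^2\ge\tfrac38q^{2k}r^2.
$$

A correction from $V_m$ is orthogonal to this error and cannot reduce it.

### 5.3. Optimality of the recovery factors

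The factor in Theorem 1 has the order of the square of the factor in Proposition 1. This loss is unavoidable once most of the run is discarded.

**Proposition 3 (Optimal factors).** *Let $\kappa>1$ and $T\ge2$.*

1. *For every $M$, $\Gamma(\kappa,M,T)\ge\kappa+\beta$, with equality if $M\ge T$.*
2. *If $3M<T-1$, then $\Gamma(\kappa,M,T)\ge(\kappa^2-1)/2$.*

*Proof.* We specify model instances through checkpoints and a solution, with $e_t=u_t-u^\ast$.

For the first claim, take orthonormal vectors $f,z$, and set $Kf=\beta z$ and $Kz=-\beta f$. Let the trajectory alternate between $f$ and $-f$. Consider the two solutions

$$
u^\ast_\pm=\pm(\beta f+z)/\kappa.
$$

Since $(I+K)u^\ast_\pm=\pm\kappa z$ is orthogonal to $f$, the two instances have the same pair data. The squared errors are $2-2\beta/\kappa$ and $2+2\beta/\kappa$, in opposite orders. In one instance, the rule returns the worse checkpoint with probability at least $1/2$. The error ratio is $\kappa+\beta$. For $M\ge T$, Proposition 1 gives equality.

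For the second claim, put $\gamma=\beta/\sqrt2$ and $r=1$. Take orthonormal vectors $f_1,\dots,f_{T-1},y,z$, and define

$$
u_t=\gamma f_t\quad(t<T),\qquad u_T=\gamma^2y.
$$

The reference instance has $K=0$ and $u^\ast=u_T$. For $i<T$, instance $i$ has

$$
u^\ast=\gamma f_i+z,\qquad Kv=\gamma\big[(v,f_i)(y+z)-(v,y+z)f_i\big].
$$

Here $\|K\|=\beta$, $E_i=1$, and $(I+K)u^\ast=\gamma^2y+(1+\gamma^2)z$. The value $c_{st}$ differs from its reference value by $-(Ku_s,u_t)$. This vanishes unless $\{s,t\}=\{i,T\}$.

Suppose a rule achieves a factor at most $\gamma^2$. In the reference instance, it must return $u_T$ with probability at least $2/3$, since all other errors exceed $\gamma^2$. Some $i$ belongs to the reference archive $\mathcal K_{T-1}$ with probability at most $M/(T-1)<1/3$. By Lemma 4, the rule returns $u_T$ in instance $i$ with probability greater than $1/3$. In that instance $E_T>\gamma^2$, a contradiction. ∎

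For $\kappa=1$, Proposition 1 gives the factor one, which cannot be improved. All four lines of (1) are now proved.

## 6. Logging at an unknown error level

We now ask for an error at most $\Gamma E_\ast$ when the rule knows only that

$$
r_0\le E_\ast\le\Delta r_0.
\tag{13}
$$

For symmetric problems, one checkpoint suffices for every $\Delta$. The next result shows that this fails under an arbitrarily small skew perturbation.

**Theorem 3 (Cost of an unknown oracle level).**

1. *Under (2) and (13), a deterministic rule holding at most $(1+\lceil\log_2\Delta\rceil)e^{55\kappa}$ checkpoints returns an error at most $100\kappa^2E_\ast$, for every $T$.*
2. *For every $\kappa>1$ and $\Gamma\ge1$, there are $c,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$. Suppose a rule of capacity $M$ returns an error at most $\Gamma E_\ast$ with probability at least $2/3$, for all loads and trajectories for (6) satisfying (13). Then $M\ge c\log\Delta$.*

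*Proof.* For the first claim, run Algorithm 1 in parallel with $r=2^jr_0$, for $0\le j\le\lceil\log_2\Delta\rceil$. One of these tolerances lies in $[E_\ast,2E_\ast)$. By Theorem 1, the union of the archives contains a checkpoint with error at most $50\kappa E_\ast$. Apply Proposition 1 to this union.

For the second claim, normalize $r_0=1$. We first construct a curve, and then hide its closest approach to the solution at a time scale that the rule rarely observes.

**The curve.** In $\mathcal H=L^2(\mathbb R)\oplus L^2(\mathbb R)$, put

$$
x(t)=\big(\mathbf 1_{[-1,t_+]},\mathbf 1_{[0,t_-]}\big),\qquad t_\pm=\max\{\pm t,0\}.
$$

Then $\|x(t)\|^2=1+|t|$ and $\|x(s)-x(t)\|^2=|s-t|$.

Let $\delta=e^{-8/\beta}$. Let $K_1$ vanish on the second summand and act on the first by convolution with the odd kernel

$$
k(y)=-\frac{\mathbf 1_{\{\delta\le|y|\le1\}}}{y\ln(1/\delta)}.
$$

The integral of $\sin y/y$ over any subinterval of $[0,\infty)$ has modulus less than $2$. Taking Fourier transforms gives $\|K_1\|\le4/\ln(1/\delta)=\beta/2$.

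For $N>\Gamma^2$, define

$$
w=\big(\mathbf 1_{[0,\Gamma^2]},0\big)+K_1x(0),\qquad
p=\Big(0,\frac{\mathbf 1_{[1,N]}}{N-1}\Big),\qquad
K_2v=(v,w)p-(v,p)w.
$$

Since $p\perp w$, we have $\|K_2\|\le(\Gamma+\beta/2)(N-1)^{-1/2}$. Fix $N$, depending only on $\Gamma$ and $\beta$, so that this is at most $\beta/2$. Then $K=K_1+K_2$ is skew-adjoint and $\|K\|\le\beta$.

We claim that, for $s<t\le\Gamma^2$,

$$
(Kx(s),x(t))=s_+-t_+
\quad\text{if } t\le0,\ \text{or } t-s\le\delta,\ \text{or } s\le-N.
\tag{14}
$$

We have $(w,x(t))=0$ for $t\le0$, and $(p,x(t))=0$ for $t\ge-1$. Thus $K_2$ contributes only when $s<-1$ and $t>0$. The three cases are as follows.

- If $t\le0$, the first components of $x(s)$ and $x(t)$ coincide, so $(K_1x(s),x(t))=0$.
- If $t-s\le\delta$, the first component of $K_1x(s)$ at $y\in[s_+,t_+]$ equals $\int_{y-s_+}^{y+1}k=-1$. Hence $(K_1x(s),x(t))=(K_1x(s),x(t)-x(s))=s_+-t_+$.
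- If $s\le-N$ and $t>0$, then $K_1x(s)=K_1x(0)$ and $K_2x(s)=-w$. Hence $Kx(s)=-(\mathbf 1_{[0,\Gamma^2]},0)$, whose inner product with $x(t)$ is $-t$.

This proves (14). Since $(x(s),x(s)-x(t))=s_--t_-$, every pair covered by (14) satisfies

$$
((I+K)x(s),x(s)-x(t))=t-s,\qquad((I+K)x(t),x(t)-x(s))=0.
\tag{15}
$$

**The hidden scale.** Put $T=\lfloor\Delta^2/2\rfloor$ and $L=\lfloor\log_2(T/(2\Gamma^2))\rfloor$. For integers $1\le\theta,n\le T$, consider

$$
e_t=\sqrt n\,x\big((t-\theta)/n\big).
$$

Then $E_t^2=n+|t-\theta|$, so all errors lie in $[1,\Delta]$ and $E_\ast=\sqrt n$. Take $(\theta,n)=(T,1)$ as the reference instance. By (15), it has $c_{st}=t-s$ and $c_{ts}=0$ for all $s<t$.

Fix a seed. Draw $\theta$ uniformly from $\{1,\dots,\lfloor T/2\rfloor\}$, and independently draw $n$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$. Call $(\theta,n)$ *watched* if some $s$ satisfies

$$
|s-\theta|\le Nn\quad\text{and}\quad\lambda_s>\delta n.
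$$

By (7), the probability of this event is at most

$$
\frac1{L\lfloor T/2\rfloor}\sum_s\ \sum_{j\ge0:\ \delta2^j<\lambda_s}3N2^j
\le\frac{18NM}{\delta L}.
\tag{16}
$$

Suppose $(\theta,n)$ is not watched, and put $t_1=\lfloor\theta+\Gamma^2n\rfloor\le T$. If $s<t\le t_1$ and $t-s\le\lambda_s$, then either $s<\theta-Nn$ or $t-s\le\delta n$. By (15) and Lemma 4, the run agrees with the reference run through step $t_1$.

Every checkpoint with $E_s\le\Gamma E_\ast$ satisfies $|s-\theta|\le(\Gamma^2-1)n$. Its lifetime is therefore at most $\delta n$, and $s+\lambda_s\le t_1$. All such checkpoints have been discarded by step $t_1$, so the rule fails.

The average success probability is thus bounded by (16). A success probability of $2/3$ requires $M\ge\delta L/(27N)$. For sufficiently large $\Delta$, we have $L\ge\log_2\Delta$, which proves the claim. ∎

## 7. Discussion and outlook

Without an energy functional, the storage needed for trajectory-wide recovery depends on $\kappa$ and on the uncertainty about the attainable error. It need not grow with the length of the run. Theorem 1 achieves this with Riesz monitors whose test space is supplied by the archive itself. Theorems 2 and 3 show that the exponential dependence on $\kappa$ and the logarithmic dependence on $\Delta$ are each necessary.

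The obstruction comes from nonsymmetry. If a nonlinear map $F$ satisfying (2) is the gradient of a functional $J$, then

$$
\tfrac12E_t^2\le J(u_t)-J(u^\ast)\le\tfrac\kappa2E_t^2.
$$

Keeping the smallest value of $J$ then gives the factor $\sqrt\kappa$ with one checkpoint and no tolerance. By Theorem 3, no fixed number of checkpoints gives any bounded tolerance-free factor for the linear operator (6), however small $\beta>0$ is.

The lower bounds concern worst-case trajectories and the information described in Section 2.2. They cover Riesz monitors at any fixed resolution, pairwise residual comparisons, and Galerkin or minimal-residual computations on the archive. They do not cover strong-form residuals, test functions built from special knowledge of the coefficients, or stored combinations of discarded iterates. All variational forms are assumed to be evaluated exactly.

The constants in Corollary 1 are far apart, and $e^{55\kappa}$ is not a practical storage recommendation. It remains open whether $\kappa^{-1}\ln M_c(\kappa)$ converges, and whether the trajectories of particular optimizers admit archives of size polynomial in $\kappa$.
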